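\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\myparagraph}[1]{\vspace*{0.08in}\noindent{\bf #1~}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ghat}{\widehat{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pl}{\mathrm{pl}}

\title{Cliques in ER-perturbed graphs:\\ independent edge noise reduces to vertex noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An Erd\H{o}s--R\'enyi (ER) perturbation of a graph deletes its edges and inserts its non-edges independently at random. Kahle, Tian and Wang studied the cliques of a perturbed random geometric graph, using the geometry to decouple the hidden graph from the noise. We prove a decoupling theorem that needs no geometry and holds for every random graph with independent edges.

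Let a pair that is present with probability $p_{uv}$ cost $\ln(1/p_{uv})$, and give each vertex an independent exponential budget of mean one. Call a set \emph{affordable} if the cost of every pair inside it can be shared between the two endpoints without exceeding any budget. We show that the largest clique and the largest affordable set have the same expected size, up to an absolute constant factor. The factor becomes $1\pm O(\eps)$ if the budgets are multiplied by $1\pm\eps$ and shifted by $\pm O(\ln(1/\eps))$. Both statements also hold with arbitrary positive vertex weights. For fixed deletion and insertion probabilities in $(0,1)$ and any hidden graph, the two sizes are asymptotically equal.

Several general inequalities follow. Two independent samples of a random graph with independent edges share a clique whose expected size is a constant fraction of the expected clique number. Inserting edges with probability at most $1/2$ into a graph with $N$ cliques gives expected clique number $O(\ln N)$. As an application, we give a purely combinatorial condition under which clique filtering recovers the shortest-path metric within a factor of $2$ after random insertions.
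\end{abstract}

\section{Introduction}

The clique number of the Erd\H{o}s--R\'enyi graph $G(n,q)$ is asymptotic to $2\log_{1/q}n$ for fixed $q\in(0,1)$ \cite{GM}. An observed network is often better described as an overlay of a structured graph $G^*$ and noise of this type. In the model of Parthasarathy, Sivakoff, Tian and Wang \cite{PSTW}, each edge of $G^*$ is deleted with probability $p$ and each non-edge is inserted with probability $q$. We write $\Ghat$ for the result.

Kahle, Tian and Wang \cite{KTW} identified the basic difficulty with cliques in an overlay: the union of two graphs can have a far larger clique than either graph has. When $G^*$ is a random geometric graph, they separated the two layers by means of the Besicovitch covering lemma. They then used local cliques to recover the shortest-path metric of $G^*$. Their later paper \cite{KTW2} finds the order of $\omega(\Ghat)$ in several Euclidean regimes; see also Bennett, Frieze and Pegden \cite{BFP} for deletions in the plane. For a general hidden graph the layers do interact. For fixed $q$, Tur\'an's theorem and a union bound give $\omega(\Ghat)=O(\omega(G^*)\ln n)$, and the logarithm is needed for some graphs and not for others. Bounds of this kind appear, in complementary form, in the study of random subgraphs \cite{Shinkar,MW,PR}.

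An ER-perturbed graph is a special case of a random graph with independent edges and arbitrary edge probabilities. The clique number of such graphs has been studied one family at a time. Dole\v{z}al, Hladk\'y and M\'ath\'e \cite{DHM} found its asymptotics for a fixed graphon bounded away from $0$ and $1$, and showed that it can oscillate wildly for a general graphon. McKinley \cite{McK} treated graphons that approach $1$ in a controlled way. Rank-one and power-law models are handled in \cite{BCH,JLN}. This leaves the question of how independent edge noise acts on cliques when nothing is assumed about the underlying structure.

\myparagraph{Our work.}
We show that the $\binom n2$ random edges can always be replaced by $n$ independent random variables on the vertices, whose law does not depend on the model. Let the pair $uv$ be present with probability $p_{uv}$, and let $\xi_1,\dots,\xi_n$ be independent exponential variables of mean $1$. Let $\kappa(\xi)$ be the largest size of a set $S$ such that
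\[
\sum_{\{u,v\}\subseteq U}\ln\frac1{p_{uv}}\;\le\;\sum_{v\in U}\xi_v\qquad\text{for all }U\subseteq S .
\]
Then, for every $n$ and every choice of the $p_{uv}\in[0,1]$,
\[
\tfrac1{80}\,\E\kappa(\xi)\;\le\;\E\,\omega(\Ghat)\;\le\;400\,\E\kappa(\xi).
\]
This is Theorem \ref{thm:constant}. It follows from our main result, Theorem \ref{thm:main}, in which the two constants are $1\pm O(\eps)$ and the budgets $\xi_v$ are slightly adjusted. If the nonzero $p_{uv}$ are bounded away from $0$ and the clique number is much larger than the value of $\kappa$ with all budgets equal to $1$, then $\omega(\Ghat)$ and $\kappa(\xi)$ are asymptotically equal (Theorem \ref{thm:sharp}). For example, in $G(n,q)$ the largest budgets are close to $\ln n$. The condition then reads $\binom k2\ln(1/q)\lesssim k\ln n$, which gives $2\log_{1/q}n$.

The theorem is a reduction rather than a closed formula, since the model contains the clique number of every deterministic graph. But the reduced problem is often easy, as the following consequences show.
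\begin{itemize}
\item Raising all edge probabilities to a power $\rho\ge1$ divides the expected clique number by at most $O(\rho)$. In particular, for every graph $H$ and $p\le1/2$, the random subgraphs $H_p$ and $H_{p/2}$ have expected independence numbers of the same order (Corollary \ref{cor:scaling}).
\item Under insertions alone, $\E\,\omega(\Ghat)=O\big(\omega(G^*)+\log_{1/q}N\big)$, where $N$ is the number of cliques of $G^*$ (Theorem \ref{thm:count}).
\item Insertions alone and deletions alone can each be described by sampling \emph{vertices} of $G^*$ (Theorems \ref{thm:insertion} and \ref{thm:deletion}).
\item If $p_{uv}=\exp(-d(u,v)^s)$ for any metric $d$, the expected clique number is given by a one-centre scan statistic, up to a factor depending only on $s$ (Theorem \ref{thm:star}).
\item Under insertions alone, the clique filter of \cite{KTW} works for every hidden graph that satisfies a condition on its cliques (Theorem \ref{thm:metric}).
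\end{itemize}

The lower bound on $\omega(\Ghat)$ adapts known ideas. These are Frieze's combination of a weak second moment estimate with concentration \cite{Frieze}, planting as in \cite{MNSZ}, and Marton's coupling \cite{Marton}. The main new step is the upper bound, where the cost of an actual clique has to be distributed among its vertices. It is a probabilistic counterpart of Frank's discrete sandwich theorem \cite{Frank}. Its proof uses the chain rule for entropy in the role of Edmonds' greedy algorithm \cite{Edmonds,Fujishige}. In spirit, the result resembles the theorem of Lata{\l}a, van Handel and Youssef \cite{LHY}, which compares the norm of an inhomogeneous Gaussian matrix with its largest row.

\section{Preliminaries}
\label{sec:prelim}

Let $V=[n]$, and let $\Ghat$ be a random graph on $V$ in which each pair $uv$ is an edge with probability $p_{uv}$, independently. The \emph{cost} of $uv$ is $w_{uv}=\ln(1/p_{uv})\in[0,\infty]$. For $U\subseteq V$ put $w(U)=\sum_{\{u,v\}\subseteq U}w_{uv}$, so that $U$ is a clique with probability $e^{-w(U)}$. The function $w$ is supermodular:
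\[
w(U\cup U')+w(U\cap U')\ge w(U)+w(U').
\]
For a vector $b$ indexed by $V$ we write $b(U)=\sum_{v\in U}b_v$. The all-ones vector is $\one$, and $x_+=\max\{x,0\}$.

\myparagraph{ER-perturbed graph.}
The \emph{$(p,q)$-perturbation} of a graph $G^*$ has $p_{uv}=1-p$ on the edges of $G^*$ and $p_{uv}=q$ on its non-edges. We regard $G^*$ as fixed. If it is random, as in \cite{KTW}, our inequalities hold conditionally on $G^*$. As in \cite{KTW}, the \emph{edge clique number} $\omega_{u,v}(\Ghat)$ is the largest size of a clique that contains the edge $uv$.

\begin{definition}[Affordable set]\label{def:afford}
Let $b\in[0,\infty)^V$ be a vector of \emph{budgets}. A set $S\subseteq V$ is \emph{$b$-affordable} if $w(U)\le b(U)$ for every $U\subseteq S$. Given vertex weights $a\in(0,\infty)^V$, let
\[
\kappa^a(b)=\max\{a(S):S\text{ is $b$-affordable}\},\qquad
\omega^a(\Ghat)=\max\{a(S):S\text{ is a clique of }\Ghat\}.
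\]
We omit the superscript when $a=\one$.
\end{definition}

The name is explained by the following standard consequence of the max-flow min-cut theorem. It is the fractional form of Hakimi's orientation theorem \cite{Hakimi}.

\begin{claim}\label{claim:share}
A set $S$ is $b$-affordable if and only if there are \emph{shares} $x_{v,u}\ge0$, for distinct $u,v\in S$, with $x_{v,u}+x_{u,v}=w_{uv}$ and $\sum_{u}x_{v,u}\le b_v$ for all $v\in S$.
\end{claim}

\myparagraph{Setup for the remainder of the paper.}
The vector $\xi=(\xi_v)_{v\in V}$ consists of independent exponential variables of mean $1$. The letters $c$ and $C$ denote positive absolute constants. We order the vertices so that $a_1\ge\dots\ge a_n$, and put $\alpha_j=a_j-a_{j+1}$ with $a_{n+1}=0$. Then
\begin{equation}\label{eq:abel}
a(U)=\sum_{j=1}^n\alpha_j\,|U\cap[j]|\qquad\text{for all }U\subseteq V .
\end{equation}

The next lemma describes how $\kappa^a$ responds to a change of budgets. Its short proof is in Appendix \ref{app:rescale}.

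\begin{lemma}\label{lem:rescale}
\begin{enumerate}
\item[(a)] For $\rho\ge1$ we have $\kappa^a(\rho b)\le4\rho\,\kappa^a(b)$.
\item[(b)] $\E\kappa^a(\xi+\one)\le e\,\E\kappa^a(\xi)$.
\item[(c)] Suppose that every finite cost is at most $M$. Let $0<\gamma<1/4$, $L\ge0$ and $K=\max\{1,L/\gamma,M/\gamma^3\}$. If $b'\le(1+\gamma)b+L\one$, then $\kappa^a(b)\ge(1-4\gamma)\kappa^a(b')-4K\kappa^a(\one)$.
\end{enumerate}
\end{lemma}

We use the following result only to pass from expectations to statements with high probability.

\begin{theorem}[Boucheron, Lugosi and Massart \cite{BLM}]\label{thm:BLM}
Let $Z\ge0$ be a function of independent variables $X_1,\dots,X_n$. Suppose there are functions $Z_v$, not depending on $X_v$, with $0\le Z-Z_v\le1$ and $\sum_v(Z-Z_v)\le Z$. Then $\ln\E e^{\theta Z}\le(e^\theta-1)\E Z$ for all real $\theta$, and $\operatorname{Var}Z\le\E Z$.
\end{theorem}

This applies to $\kappa(\xi)$ with $X_v=\xi_v$. It applies to $\omega(\Ghat)$ when $X_v$ records the edges from $v$ to $[v-1]$. In both cases $Z_v$ is the value obtained after removing the vertex $v$.

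\myparagraph{Organization of paper.}
Section \ref{sec:main} proves the decoupling theorem. Section \ref{sec:perturbed} applies it to insertions, deletions, their combination, and distance-dependent edge probabilities. Section \ref{sec:metric} treats metric recovery.

\section{Decoupling the edge noise}
\label{sec:main}

\begin{theorem}[Decoupling]\label{thm:main}
Let $\Ghat$ be any random graph with independent edges, let $a\in(0,\infty)^V$, and let $0<\eps\le1/2$. Put
\[
b^-_v=\big((1-\eps)\xi_v-12\ln(1/\eps)\big)_+,\qquad b^+_v=(1+\eps)\xi_v+12\ln(1/\eps).
\]
Then
\[
(1-\eps)\,\E\kappa^a(b^-)\;\le\;\E\,\omega^a(\Ghat)\;\le\;(1-\eps)^{-2}\,\E\kappa^a(b^+).
\]
\end{theorem}

\myparagraph{Remark.}
There is no error term depending on $n$, and $\eps$ may tend to zero at any rate.

Throughout the proof we set $\delta=\eps^2/2$.

\subsection{A coupling lemma}

In both directions we will have a random list of requirements on independent variables. The next lemma says that if two independent lists interact weakly, then almost all the requirements can be met.

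Let $P=P_1\otimes\dots\otimes P_n$ be a product probability measure, and let $\sigma$ be a random variable with finitely many values. Each value of $\sigma$ specifies a set $T\subseteq V$ and, for every $v\in T$, a set $A_v$ with $P_v(A_v)>0$. Primes refer to an independent copy $\sigma'$ of $\sigma$.

\begin{lemma}\label{lem:coupling}
Suppose that for every value of $\sigma$ and every $j\le n$,
\begin{equation}\label{eq:overlap}
\E_{\sigma'}\prod_{v\in T\cap T'\cap[j]}\frac{P_v(A_v\cap A'_v)}{P_v(A_v)P_v(A'_v)}\;\le\;e^{\delta|T\cap[j]|}.
\end{equation}
Then $\sigma$ can be coupled with $X\sim P$ so that $R=\{v\in T:X_v\in A_v\}$ satisfies $\E a(R)\ge(1-\eps)\E a(T)$.
\end{lemma}

\begin{proof}
Given $\sigma$, sample $Y$ from $P$ conditioned on $Y_v\in A_v$ for all $v\in T$. The unconditional law of $(Y_1,\dots,Y_j)$ has density
\[
\varphi_j(y)=\E_{\sigma'}\prod_{v\in T'\cap[j]}\frac{\one\{y_v\in A'_v\}}{P_v(A'_v)}
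\]
with respect to $P_1\otimes\dots\otimes P_j$. The left side of (\ref{eq:overlap}) equals $\E[\varphi_j(Y)\mid\sigma]$. By Jensen's inequality,
\begin{equation}\label{eq:KL}
\E\ln\varphi_j(Y)\le\delta\,\E|T\cap[j]|.
\end{equation}

We now use Marton's coupling. Let $f_v=\varphi_v/\varphi_{v-1}$, with $\varphi_0=1$, be the conditional density of $Y_v$ given $Y_1,\dots,Y_{v-1}$. Using fresh randomness for each $v$, put $X_v=Y_v$ with probability $\min\{1,1/f_v(Y_v)\}$. Otherwise draw $X_v$ with density proportional to $(1-f_v)_+$. Given $(X_u,Y_u)_{u<v}$, the variable $X_v$ has density $\min\{f_v,1\}+(1-f_v)_+=1$. Hence $X\sim P$.

Given $\sigma$ and $Y$, a vertex $v\in T$ lies outside $R$ with probability at most $d_v=(1-1/f_v(Y_v))_+$. By Taylor's formula, $(z-1)_+^2/z\le2(z\ln z-z+1)$ for $z>0$. Putting $z=f_v$ and integrating against $P_v$ gives $\E d_v^2\le2\E\ln f_v(Y_v)$. By (\ref{eq:KL}), therefore, $\sum_{v\le j}\E d_v^2\le2\delta\,\E|T\cap[j]|$. The Cauchy--Schwarz inequality yields
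\[
\E|(T\setminus R)\cap[j]|\le\E\sum_{v\in T\cap[j]}d_v\le\sqrt{2\delta}\;\E|T\cap[j]|=\eps\,\E|T\cap[j]|.
\]
Multiply by $\alpha_j$, sum over $j$, and use (\ref{eq:abel}).
\end{proof}

\subsection{From affordable sets to cliques}

\begin{lemma}\label{lem:lower}
If the budgets $b_v\ge0$ are independent and $\E e^{b_v}\le e^\delta$ for all $v$, then $\E\,\omega^a(\Ghat)\ge(1-\eps)\E\kappa^a(b)$.
\end{lemma}

\begin{proof}
Let $\sigma=T$ be a $b$-affordable set of maximum weight, with ties broken by a fixed rule. Let $X_v$ record the edges of $\Ghat$ from $v$ to $[v-1]$. For $v\in T$, let $A_v$ be the event that $v$ is adjacent to all of $T\cap[v-1]$. It has positive probability, since $w(T)<\infty$.

The product in (\ref{eq:overlap}) equals $\exp w(T\cap T'\cap[j])$. The set $T'$ is affordable for an independent copy $b'$ of $b$, so this product is at most $\exp b'(T\cap[j])$. Its expectation is thus at most $e^{\delta|T\cap[j]|}$. Lemma \ref{lem:coupling} applies, and the set $R$ that it produces is a clique.
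\end{proof}

Since $\E e^{b^-_v}\le1+\eps^{12}\,\E e^{(1-\eps)\xi_v}=1+\eps^{11}\le e^\delta$, this proves the first inequality of Theorem \ref{thm:main}.

\subsection{From cliques to affordable sets}

Let $S$ be a clique of $\Ghat$ of maximum weight. We use only one property of this random set:
\begin{equation}\label{eq:spread}
\Prob[U\subseteq S]\le e^{-w(U)}\qquad\text{for every fixed }U\subseteq V .
\end{equation}
We have to decide which vertices of $S$ pay for which pairs, and the costs inside $S$ do not tell us. Suppose, for instance, that the pairs of positive cost in $S$ form a star. If the centre was selected from many candidates, then the centre should pay. If the centre is fixed and the leaves were selected, then the leaves should pay. The next lemma makes this decision using the whole law of $S$.

A \emph{threshold rule} assigns a vector $t=t(S)\in[0,\infty)^V$ to each possible value of $S$. It is \emph{admissible} if
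\begin{equation}\label{eq:admissible}
\E\,e^{t(U)}\le e^{\delta|U|}\qquad\text{for every fixed }U\subseteq V .
\end{equation}

\begin{lemma}[Distributing the cost]\label{lem:sandwich}
Let $B=\ln(8/\eps^4)$. There is an admissible threshold rule for which the deficits
\[
D_j=\max_{U\subseteq S\cap[j]}\Big(w(U)-(1+\eps)\big(t(U)+B|U|\big)\Big)
\]
satisfy $\E\sum_j\alpha_jD_j\le\eps\,\E a(S)$.
\end{lemma}

\begin{proof}
{\bf Step 1: minimax.}
Let $\pi$ assign, to each possible value of $S$ and each $j$, a probability distribution $\pi_{S,j}$ on the subsets of $S\cap[j]$. Put
\[
F(t,\pi)=\E\sum_j\alpha_j\sum_U\pi_{S,j}(U)\Big(w(U)-(1+\eps)\big(t(U)+B|U|\big)\Big).
\]
All costs here are finite by (\ref{eq:spread}), and $\max_\pi F(t,\pi)=\E\sum_j\alpha_jD_j$. The admissible rules form a nonempty compact convex set in finite dimension, and so do the choices of $\pi$. The function $F$ is affine in each argument. By the minimax theorem, it suffices to find for each $\pi$ an admissible $t$ with $F(t,\pi)\le\eps\,\E a(S)$.

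Fix $\pi$, and let $m_v=\sum_j\alpha_j\sum_{U\ni v}\pi_{S,j}(U)$. This is a function of $S$ with $0\le m_v\le a_v$, and it vanishes for $v\notin S$. Moreover,
\begin{equation}\label{eq:F}
F(t,\pi)\le\E\sum_{\{u,v\}\subseteq S}w_{uv}\min\{m_u,m_v\}-(1+\eps)\,\E\sum_vm_v(t_v+B).
\end{equation}

{\bf Step 2: revealing the level sets.}
Round each positive $m_v$ down to an integer power $\bar m_v$ of $1+\eps$, and put $\bar m_v=0$ if $m_v=0$. Let $y_1>\dots>y_J$ be all the positive values that the $\bar m_v$ can take, and let $y_{J+1}=0$. The level sets $L_i=\{v:\bar m_v\ge y_i\}$ are random subsets of $S$.

Reveal the indicators $I_{i,v}=\one\{\bar m_v=y_i\}$ one at a time, in the lexicographic order of $(i,v)$. Let $g_{i,v}$ be the conditional probability that $I_{i,v}=1$, given the earlier indicators. When $\bar m_v=y_i$, put $h_v=\ln(1/g_{i,v})$.

Consider the string of indicators whose first index is at most $i$. It determines $L_i$. By (\ref{eq:spread}), any string that gives $L_i=U$ has probability at most $e^{-w(U)}$. Writing this probability as a product of conditional probabilities, we obtain
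\[
w(L_i)\le\sum_{v\in L_i}h_v+\sum_{k\le i}\ \sum_{v:\,I_{k,v}=0}\ln\frac1{1-g_{k,v}} .
\]
Since $(1-g)\ln\frac1{1-g}\le g$, the double sum has expectation at most $\sum_{k\le i}\sum_v\E g_{k,v}=\E|L_i|$. Hence $\E w(L_i)\le\E\sum_{v\in L_i}(h_v+1)$. Multiply by $y_i-y_{i+1}$ and sum over $i$. As $m_v\le(1+\eps)\bar m_v$, this gives
\begin{equation}\label{eq:chain}
\E\sum_{\{u,v\}\subseteq S}w_{uv}\min\{m_u,m_v\}\le(1+\eps)\,\E\sum_{v:\,\bar m_v>0}\bar m_v(h_v+1).
\end{equation}

{\bf Step 3: the thresholds.}
With the convention $0/0=0$, define $t_v\ge0$ by
\[
e^{t_v}=1+\delta\sum_{i:\,y_i\le a_v}\frac{\eps y_i}{2a_v}\cdot\frac{I_{i,v}}{g_{i,v}} .
\]
The $y_i$ are distinct powers of $1+\eps$, so the coefficients $\eps y_i/(2a_v)$ sum to at most $(1+\eps)/2\le1$. Each ratio $I_{i,v}/g_{i,v}$ has conditional mean at most $1$ given the earlier indicators. By successive conditioning, any product of distinct ratios has mean at most $1$. Expanding $\prod_{v\in U}e^{t_v}$ therefore gives $\E e^{t(U)}\le(1+\delta)^{|U|}$, so $t$ is admissible.

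If $\bar m_v>0$, then $t_v\ge h_v+\ln\frac{\delta\eps\bar m_v}{2a_v}$. Using $B=\ln\frac4{\delta\eps^2}$ and $1+\ln z\le z$, we get
\[
h_v+1\le t_v+B+1+\ln\frac{\eps a_v}{2\bar m_v}\le t_v+B+\frac{\eps a_v}{2\bar m_v}.
\]
Thus $\bar m_v(h_v+1)\le m_v(t_v+B)+\eps a_v/2$. Together with (\ref{eq:F}) and (\ref{eq:chain}), this yields
\[
F(t,\pi)\le\tfrac12(1+\eps)\eps\,\E a(S)\le\eps\,\E a(S).\qedhere
\]
\end{proof}

\myparagraph{Proof of the upper bound in Theorem \ref{thm:main}.}
Take $t$ from Lemma \ref{lem:sandwich}, and put $\beta_v=(1+\eps)(t_v+B)+1$. We first remove a few vertices from $S$ to make it $\beta$-affordable. The function $f(U)=w(U)-\beta(U)$ is supermodular on the subsets of $S$. Call $U\subseteq S$ \emph{violating} if $f(U)>0$. Let $W$ consist of the last vertices of the inclusion-minimal violating sets. Then $T=S\setminus W$ is $\beta$-affordable.

Fix $j$, and let $U^*$ maximize $f$ among the subsets of $S\cap[j]$. Since $f(U^*)\ge f(\emptyset)=0$, we have
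\[
|U^*|\le|U^*|+f(U^*)\le D_j .
\]
Every minimal violating set $U\subseteq S\cap[j]$ lies in $U^*$. Indeed, otherwise $f(U\cap U^*)\le0$ by minimality, and then
\[
f(U\cup U^*)\ge f(U^*)+f(U)-f(U\cap U^*)>f(U^*),
\]
which contradicts the choice of $U^*$. Hence $W\cap[j]\subseteq U^*$, and so $|W\cap[j]|\le D_j$. By (\ref{eq:abel}) and Lemma \ref{lem:sandwich}, $\E a(T)\ge(1-\eps)\E a(S)$.

Now apply Lemma \ref{lem:coupling} with $\sigma=S$, $X=\xi$ and $A_v=[t_v,\infty)$ for $v\in T$. The factor of $v$ in (\ref{eq:overlap}) is $e^{\min\{t_v,t'_v\}}$. So the product is at most $e^{t'(T\cap[j])}$, and (\ref{eq:overlap}) follows from (\ref{eq:admissible}). We obtain a set $R\subseteq T$ on which $\xi_v\ge t_v$, with
\[
\E a(R)\ge(1-\eps)^2\,\E\,\omega^a(\Ghat).
\]
For $\eps\le1/2$ we have $B\le7\ln(1/\eps)$ and $(1+\eps)B+1\le12\ln(1/\eps)$. Thus $\beta_v\le b^+_v$ on $R$, and $R$ is $b^+$-affordable. This completes the proof of Theorem \ref{thm:main}. \qed

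\myparagraph{Remark.}
The same proof works when every set $e\subseteq V$ with $|e|\ge2$ is present independently with its own probability, and a clique is a set that contains no absent $e$. One lets $X_v$ record the sets with last vertex $v$, and replaces $\min\{m_u,m_v\}$ by $\min_{v\in e}m_v$. So Theorem \ref{thm:main} also holds for inhomogeneous random hypergraphs. Giving the forbidden sets probability $0$, it also holds for cliques restricted to any hereditary family.

\subsection{Removing the slack in the budgets}

\begin{theorem}\label{thm:constant}
For every random graph $\Ghat$ with independent edges and all weights $a$,
\[
\tfrac1{80}\,\E\kappa^a(\xi)\le\E\,\omega^a(\Ghat)\le400\,\E\kappa^a(\xi).
\]
\end{theorem}

\begin{proof}
Take $\eps=1/2$. Since $\E e^{\xi_v/10}=10/9\le e^{1/8}$, Lemmas \ref{lem:lower} and \ref{lem:rescale}(a) give
\[
\E\,\omega^a(\Ghat)\ge\tfrac12\E\kappa^a(\xi/10)\ge\tfrac1{80}\E\kappa^a(\xi).
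\]
Since $b^+\le9(\xi+\one)$, Theorem \ref{thm:main} and Lemma \ref{lem:rescale}(a,b) give $\E\,\omega^a(\Ghat)\le4\cdot36\,e\,\E\kappa^a(\xi)$.
\end{proof}

\begin{theorem}\label{thm:sharp}
For all $M,\eta>0$ there is $K(M,\eta)$ with the following property. If every $p_{uv}$ is either $0$ or at least $e^{-M}$, then
\[
\big|\E\,\omega^a(\Ghat)-\E\kappa^a(\xi)\big|\le\eta\,\E\,\omega^a(\Ghat)+K(M,\eta)\,\kappa^a(\one).
\]
In particular, if $M$ is fixed and $\kappa(\one)=o(\E\,\omega(\Ghat))$, then $\omega(\Ghat)/\kappa(\xi)\to1$ in probability.
\end{theorem}

\myparagraph{Remark.}
The deterministic term $\kappa^a(\one)$ cannot be dropped. Let $p_{uv}=1/2$ on a perfect matching and $p_{uv}=1$ elsewhere. Each matched pair contributes $3/2$ to $\E\,\omega(\Ghat)$, but $(3+\ln2)/2$ to $\E\kappa(\xi)$.

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Let $\eps\le1/32$. We have $b^-\le\xi\le b^+\le(1+4\eps)b^-+48\ln(1/\eps)\one$. By Lemma \ref{lem:rescale}(c),
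\[
(1-16\eps)\,\E\kappa^a(b^+)\le\E\kappa^a(b^-)+O_{M,\eps}(\kappa^a(\one)).
\]
Both $\E\,\omega^a(\Ghat)$ and $\E\kappa^a(\xi)$ lie between $(1-\eps)\E\kappa^a(b^-)$ and $(1-\eps)^{-2}\E\kappa^a(b^+)$. This interval has length $O(\eps)\E\kappa^a(b^-)+O_{M,\eps}(\kappa^a(\one))$, and $\E\kappa^a(b^-)\le2\E\,\omega^a(\Ghat)$. Taking $\eps$ small proves the inequality. In the last statement both means tend to infinity, because $\kappa(\one)\ge1$. It then follows from the variance bound in Theorem \ref{thm:BLM}.
\end{proof}

\begin{corollary}[Changing the noise level]\label{cor:scaling}
Let $\Ghat$ and $\Ghat'$ each have independent edges, and suppose $p'_{uv}\ge p_{uv}^{\,\rho}$ for all pairs, where $\rho\ge1$. Then $\E\,\omega^a(\Ghat')\ge(c/\rho)\,\E\,\omega^a(\Ghat)$ for all weights $a$.
\end{corollary}

\begin{proof}
We have $w'\le\rho w$. So a set that is $(\xi/\rho)$-affordable for $w$ is $\xi$-affordable for $w'$. Apply Lemma \ref{lem:rescale}(a), and Theorem \ref{thm:constant} to both graphs.
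\end{proof}

\myparagraph{Remark.}
The order $1/\rho$ is attained by $G(n,1/2)$. With $p'_{uv}=p_{uv}^2$, the graph $\Ghat'$ is the intersection of two independent copies of $\Ghat$.

Next, let $H_p$ keep each edge of a graph $H$ with probability $p\le1/2$. Applying the corollary to the complements of $H_{p/2}$ and $H_p$, with $\rho=4$, shows that their expected independence numbers differ by at most an absolute constant factor. Shinkar \cite[Question 6.5]{Shinkar} asks the corresponding question for the chromatic number, which we do not answer here.

\medskip
The edge clique number decouples in the same way. Fix a pair $uv$ with $p_{uv}>0$, and put $s_x=w_{ux}+w_{vx}$. Let $\kappa_{u,v}$ be the largest size of a set $S\subseteq V\setminus\{u,v\}$ with $w(U)+s(U)\le\xi(U)$ for all $U\subseteq S$.

\begin{corollary}[Edge clique number]\label{cor:edge}
We have
\[
\tfrac1{80}\,\E\kappa_{u,v}\le\E\big[\omega_{u,v}(\Ghat)-2\ \big|\ uv\in E(\Ghat)\big]\le400\,\E\kappa_{u,v}.
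\]
\end{corollary}

\begin{proof}
The quantity $\omega_{u,v}(\Ghat)-2$ is the clique number of the common neighbourhood of $u$ and $v$. This neighbourhood is independent of the pair $uv$ and of the edges inside $V\setminus\{u,v\}$. It has the same law as $\{x\ne u,v:\xi_x\ge s_x\}$. Given the latter set, the variables $\xi_x-s_x$ on it are independent exponentials of mean $1$. Apply Theorem \ref{thm:constant} conditionally on the set.
\end{proof}

\section{Cliques in perturbed and geometric graphs}
\label{sec:perturbed}

From now on $a=\one$. In Sections \ref{sub:ins}--\ref{sub:comb}, $G^*$ is an arbitrary graph on $V$ and $\Ghat$ is its $(p,q)$-perturbation.

\subsection{Insertion-only perturbation}
\label{sub:ins}

Let $p=0$, $q\in(0,1)$ and $\lambda=\ln(1/q)$. Edges of $G^*$ are free, and each non-edge costs $\lambda$. Define the clique polynomial $\mathcal Z(x)=\sum_Qx^{|Q|}$, where $Q$ runs over all cliques of $G^*$, including the empty one. Let $N=\mathcal Z(1)$.

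\begin{lemma}\label{lem:extract}
Every $b$-affordable set $S$ contains a clique $Q$ of $G^*$ with $b(Q)+\lambda|Q|\ge\lambda|S|/4$.
\end{lemma}

\begin{proof}
Put $y_v=1+b_v/\lambda$, and select each $v\in S$ independently with probability $1/(2y_v)$. The selected set has expected $y$-weight $|S|/2$. From each selected non-edge discard an endpoint with the smaller $y$-value. What remains is a clique. With the shares of Claim \ref{claim:share}, the expected discarded weight is at most
\[
\sum_{\text{non-edges }uv\text{ in }S}\frac1{4\max\{y_u,y_v\}}\le\sum_{v\in S}\frac{\sum_ux_{v,u}}{4\lambda y_v}\le\frac{|S|}4 .
\]
So some outcome $Q$ has $y(Q)\ge|S|/4$.
\end{proof}

\begin{theorem}\label{thm:count}
For every graph $G^*$, $p=0$ and $q\in(0,1)$,
\[
\E\,\omega(\Ghat)\le C\Big(\omega(G^*)+\frac{\ln N}{\ln(1/q)}\Big).
\]
In particular, $\E\,\omega(\Ghat)=O(\ln N)$ for $q\le1/2$.
\end{theorem}

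\begin{proof}
By Lemma \ref{lem:extract}, $\kappa(\xi)\le4\omega(G^*)+(4/\lambda)\max_Q\xi(Q)$. By Jensen's inequality and $2^{\omega(G^*)}\le N$,
\[
\E\max_Q\xi(Q)\le2\ln\sum_Q\E e^{\xi(Q)/2}=2\ln\mathcal Z(2)\le4\ln N .
\]
Now apply Theorem \ref{thm:constant}.
\end{proof}

\myparagraph{Remark.}
For fixed $q$ the bound has the right order for the complete multipartite graph with $k$ parts of size $m$. There $N=(m+1)^k$, and $\omega(\Ghat)$ is a sum of $k$ independent copies of $\omega(G(m,q))$.

At the other extreme, suppose that each closed neighbourhood of $G^*$ is covered by $\Lambda$ cliques. It then has at most $\Lambda\omega(G^*)$ vertices, so $N\le n(e\Lambda)^{\omega(G^*)}$. For the $r$-neighbourhood graph of any point set in a $D$-dimensional normed space we may take $\Lambda=5^D$. For $q\le1/2$ this gives $\E\,\omega(\Ghat)=O(D\,\omega(G^*)+\log_{1/q}n)$.

\medskip
There is also a two-sided description by vertex sampling. Let $\pl_d(G)$ be the largest size of a set in which each vertex has at most $d$ non-neighbours among the other vertices of the set. Let $G^*[\theta]$ be the subgraph induced by keeping each vertex independently with probability $\theta$.

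\begin{theorem}\label{thm:insertion}
For every graph $G^*$, $p=0$ and $q\in(0,1)$, put $z_k=\E\,\pl_{k/\lambda}(G^*[e^{-k}])$. Then
\[
c\max_{k\in\{1,2,4,\dots\}}z_k\;\le\;\E\,\omega(\Ghat)\;\le\;C\sum_{k\in\{1,2,4,\dots\}}z_k .
\]
\end{theorem}

The proof is in Appendix \ref{app:insertion}. Since $z_k\le ne^{-k}$, only $O(\ln\ln n)$ terms matter. Informally, a near-clique with $d$ missing pairs per vertex leads to a clique of $\Ghat$ when such near-cliques can still be found in a vertex sample of density about $q^d$.

\subsection{Deletion-only perturbation}

Let $q=0$, $p\in(0,1)$ and $\lambda=\ln\frac1{1-p}$. The sets $V_k=\{v:\xi_v\ge(k-1)\lambda\}$ are nested vertex samples of density $(1-p)^{k-1}$. Let $k^*$ be the largest $k$ for which $V_k$ contains a $k$-clique of $G^*$.

\begin{theorem}\label{thm:deletion}
For every graph $G^*$, $q=0$ and $p\in(0,1)$, we have $c\,\E k^*\le\E\,\omega(\Ghat)\le C\,\E k^*$.
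\end{theorem}

\begin{proof}
By Theorem \ref{thm:constant} it suffices to show that $k^*\le\kappa(\xi)\le3k^*$. A $k$-clique of $G^*$ inside $V_k$ is affordable. Conversely, an affordable set $S$ is a clique of $G^*$. Its $j$ smallest budgets sum to at least $\lambda\binom j2$, so the $j$-th smallest is at least $\lambda(j-1)/2$. Take $k=\lceil|S|/3\rceil$ and $j=|S|-k+1\ge2k-1$. Then the $k$ vertices of $S$ with the largest budgets lie in $V_k$.
\end{proof}

\subsection{Combined case}
\label{sub:comb}

In general, a set is $\xi$-affordable when each of its subsets $U$ satisfies
\[
e(U)\ln\frac1{1-p}+\bar e(U)\ln\frac1q\le\xi(U),
\]
where $e(U)$ and $\bar e(U)$ count the edges and non-edges of $G^*$ in $U$, and $0\cdot\infty=0$.

\begin{theorem}[ER-perturbation of an arbitrary graph]\label{thm:combined}
Fix $p,q\in[0,1)$, and let $G^*=G^*_n$ be any sequence of graphs on $n$ vertices. Then $\omega(\Ghat)/\kappa(\xi)\to1$ in probability in each of the following cases:
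\begin{enumerate}
\item $p>0$ and $\E\,\omega(\Ghat)\to\infty$, the latter being automatic if $q>0$;
\item $p=0$ and $\E\,\omega(\Ghat)/\omega(G^*)\to\infty$.
\end{enumerate}
\end{theorem}

\myparagraph{Remark.}
The second case is the situation pointed out in \cite{KTW}, in which an overlay creates cliques much larger than those of the hidden graph. Whenever random insertions at a fixed rate do this, the vertex model gives the leading constant.

\begin{proof}[Proof of Theorem \ref{thm:combined}]
The finite costs are bounded, so by Theorem \ref{thm:sharp} it suffices to bound $\kappa(\one)$. In the first case all costs are at least a constant $\lambda>0$, and so $\kappa(\one)\le1+2/\lambda$. If also $q>0$, then $\Ghat$ stochastically dominates $G(n,\min\{q,1-p\})$, so $\E\,\omega(\Ghat)\to\infty$. In the second case $q>0$. A vertex of a $\one$-affordable set has on average at most $2/\ln(1/q)$ non-neighbours in the set. Tur\'an's theorem gives $\kappa(\one)\le(1+2/\ln(1/q))\,\omega(G^*)$.
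\end{proof}

\subsection{Distance-dependent edge probabilities}

We return to general $p_{uv}$, with the conventions $p_{uu}=1$ and $w_{uu}=0$. Define
\[
\zeta=\max\Big\{k:\ \max_u\,|\{v:\xi_v\ge kw_{uv}\}|\ge k\Big\},\qquad
k_0=\max\Big\{k:\ \max_u\sum_vp_{uv}^{\,k}\ge k\Big\},
\]
where $k$ runs over the positive integers. The first is a scan statistic over single centres $u$. The second is its deterministic counterpart.

\begin{theorem}\label{thm:star}
Suppose that $w_{uv}\le\rho(w_{ux}+w_{xv})$ for all $u,v,x$, where $\rho\ge1$. Then
\[
(c/\rho)\,\E\zeta\le\E\,\omega(\Ghat)\le C\,\E\zeta
\qquad\text{and}\qquad
(c/\rho)\,k_0\le\E\,\omega(\Ghat)\le C(k_0+\ln n).
\]
The two upper bounds hold without the assumption on $w$.
\end{theorem}

\myparagraph{Remark.}
The theorem applies to the soft geometric graph with $p_{uv}=\exp(-d(u,v)^s)$ on any finite metric space, with $\rho=\max\{1,2^{s-1}\}$. It needs no doubling condition, and the constants do not depend on any notion of dimension. The proof is in Appendix \ref{app:star}.

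\section{Recovering the shortest-path metric of $G^*$}
\label{sec:metric}

The \emph{$\tau$-clique filter} of \cite{KTW} keeps the edges $uv$ of $\Ghat$ with $\omega_{u,v}(\Ghat)\ge\tau$. Let $\tilde G_\tau$ be the filtered graph, and let $d_G$ denote the shortest-path metric of a graph $G$. For insertions, the geometric assumptions of \cite{KTW} can be replaced by a condition on the clique polynomial $\mathcal Z$ of $G^*$.

\begin{theorem}\label{thm:metric}
There is an absolute constant $C$ with the following property. Let $G^*$ be a graph on $n$ vertices in which every edge lies in a clique of size $\tau$. Let $\Ghat$ be its $(0,q)$-perturbation, where $q\in(0,1)$. If
\[
\tau-2\;\ge\;\max\Big\{\ln n,\ C\,\frac{\ln\mathcal Z(2\sqrt q)}{\ln(1/q)}\Big\},
\]
then $d_{\tilde G_\tau}\le d_{G^*}\le2\,d_{\tilde G_\tau}$ with probability at least $1-1/n$.
\end{theorem}

\begin{proof}
The filter keeps every edge of $G^*$. It suffices to show that it keeps no pair $uv$ with $d_{G^*}(u,v)\ge3$. Fix such a pair and put $\lambda=\ln(1/q)$. No vertex is adjacent in $G^*$ to both $u$ and $v$, so $s_x\ge\lambda$ for all $x\ne u,v$.

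Let $S$ attain $\kappa_{u,v}$. Then $\xi_x\ge\lambda$ on $S$, and $S$ is affordable for the budgets $(\xi_x-\lambda)_+$. By Lemma \ref{lem:extract}, $S$ contains a clique $Q$ of $G^*$ with $\xi(Q)\ge\lambda|S|/4$. Since $\E[e^{\xi_x/2}\one\{\xi_x\ge\lambda\}]=2\sqrt q$, summing over all cliques gives
\[
\E\,e^{\lambda\kappa_{u,v}/8}\le\mathcal Z(2\sqrt q).
\]
Let $Z$ be the clique number of the common neighbourhood of $u$ and $v$ in $\Ghat$. By Jensen's inequality and Corollary \ref{cor:edge}, for $C$ large enough,
\[
\E Z\le3200\,\lambda^{-1}\ln\mathcal Z(2\sqrt q)\le e^{-4}(\tau-2).
\]
Theorem \ref{thm:BLM} applies to $Z$, when $X_x$ records the edges from $x$ to $u$, to $v$ and to the earlier vertices. Taking $\theta=4$ gives $\Prob[Z\ge\tau-2]\le e^{-3(\tau-2)}\le n^{-3}$. A union bound over the pairs finishes the proof.
\end{proof}

\myparagraph{Remark.}
If $G^*$ has maximum degree $\Delta$ and $q\le1/4$, then $\ln\mathcal Z(2\sqrt q)\le\ln(2n)+2\sqrt q\,\Delta$. So if $\tau\ge2+\ln n$ and $\Delta=O(\tau)$, every sufficiently small constant $q$ is allowed. The random geometric graphs of \cite{KTW} meet these conditions with high probability. As in \cite{KTW}, the filter requires a search for cliques, and we make no claim about its running time.

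\appendix

\section{Proof of Lemma \ref{lem:rescale}}
\label{app:rescale}

Parts (a) and (c) use the same thinning procedure. Start from a set with shares as in Claim \ref{claim:share}, and keep each vertex independently with a fixed probability. The \emph{load} of a kept vertex $v$ is the sum of $x_{v,u}$ over the kept vertices $u$. Discard every kept vertex whose load exceeds $b_v$. The surviving set is $b$-affordable.

\myparagraph{Part (a).}
Start from a $\rho b$-affordable set, and keep vertices with probability $1/(2\rho)$. Given that $v$ is kept, its expected load is at most $b_v/2$. By Markov's inequality it is discarded with probability at most $1/2$. So each vertex survives with probability at least $1/(4\rho)$.

\myparagraph{Part (b).}
Let $W=\{v:\xi_v\ge1\}$. By memorylessness we may write $\xi_v=1+\xi'_v$ on $W$, where $\xi'$ is a copy of $\xi$ that is independent of $W$. If $S$ attains $\kappa^a(\xi'+\one)$, then $S\cap W$ is $\xi$-affordable and $\E a(S\cap W)=e^{-1}\E a(S)$.

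\myparagraph{Part (c).}
Let $S$ attain $\kappa^a(b')$. Its vertices with $b'_v<K$ form a $K\one$-affordable set, which has weight at most $4K\kappa^a(\one)$ by (a). Remove them. Every remaining vertex has $L\le\gamma b'_v$, and so $b_v\ge\frac{1-\gamma}{1+\gamma}b'_v\ge(1-2\gamma)b'_v$.

Now keep vertices with probability $1-3\gamma$. All shares are at most $M$. Hence the load of $v$ has mean at most $(1-3\gamma)b'_v$ and variance at most $Mb'_v$. By Chebyshev's inequality it exceeds $b_v$ with probability at most $M/(\gamma^2b'_v)\le\gamma$. So each remaining vertex survives with probability at least $1-4\gamma$. \qed

\section{The missing proofs in Section \ref{sec:perturbed}}

\subsection{Proof of Theorem \ref{thm:insertion}}
\label{app:insertion}

The set $\{v:\xi_v\ge k\}$ is a vertex sample of density $e^{-k}$. Suppose $S$ lies in this sample and each of its vertices has at most $k/\lambda$ non-neighbours in $S$. Then $w(U)\le k|U|/2\le\xi(U)$ for all $U\subseteq S$. Thus $\E\kappa(\xi)\ge z_k$.

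For the other direction, we claim that any set $U$ with $w(U)\le2k|U|$ has a subset of size at least $|U|/16$ in which each vertex has at most $k/\lambda$ non-neighbours. Keep each vertex of $U$ with probability $1/8$, and discard those with more than $k/\lambda$ kept non-neighbours. By Markov's inequality, the expected number discarded is at most $2w(U)/(64k)\le|U|/16$. This proves the claim.

Let $S$ attain $\kappa(\xi)$. For $k=1,2,4,\dots$ the claim applies to $\{v\in S:k\le\xi_v<2k\}$, so this set has expected size at most $16z_k$. The claim also applies, with $k=1$, to $\{v\in S:\xi_v<1\}$. That set therefore has size at most $16\,\pl_{1/\lambda}(G^*)\le16e\,z_1$. Hence $\E\kappa(\xi)\le16(1+e)\sum_kz_k$, and Theorem \ref{thm:constant} completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:star}}
\label{app:star}

We first show that $\zeta/(4\rho)\le\kappa(\xi)\le17\zeta$. Choose a centre $u$ and a set $S$ of $\zeta$ vertices with $\xi_v\ge\zeta w_{uv}$. For $U\subseteq S$, the assumption on $w$ gives
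\[
w(U)\le\rho\,\zeta\sum_{v\in U}w_{uv}\le\rho\,\xi(U).
\]
So $\zeta\le\kappa(\rho\xi)\le4\rho\,\kappa(\xi)$.

Next let $S$ attain $\kappa(\xi)$. Since $\zeta\ge1$, we may assume $|S|\ge6$. Put $k=\lfloor|S|/6\rfloor$. For $v\in S$, let $r_v$ be the $k$-th smallest of the numbers $w_{uv}$ with $u\in S$. Let $U=\{v\in S:\xi_v<kr_v\}$. If $|U|\ge3k$, then each $v\in U$ has $w_{uv}\ge r_v$ for at least $2k$ vertices $u\in U$. This would give $w(U)\ge\sum_{v\in U}kr_v>\xi(U)$, which is impossible.

So at least half of the vertices $v\in S$ satisfy $\xi_v\ge kw_{uv}$ for at least $k$ centres $u\in S$. By averaging, some centre works for at least $k/2$ vertices. Hence $\zeta\ge k/2$, and $|S|\le6k+5\le17\zeta$. With Theorem \ref{thm:constant}, this proves the first pair of inequalities.

For the second pair, let $N_u(k)=|\{v:\xi_v\ge kw_{uv}\}|$. This is a sum of independent indicators with mean $\sum_vp_{uv}^{\,k}$. For some $u$ the mean of $N_u(k_0)$ is at least $k_0\ge1$. The Paley--Zygmund inequality then gives $\Prob[N_u(k_0)\ge k_0/2]\ge1/8$. As $\zeta\ge\min\{k_0,N_u(k_0)\}$, we get $\E\zeta\ge k_0/16$.

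On the other hand, every $N_u(k_0+1)$ has mean less than $k_0+1$, and $\zeta\le k_0+\max_uN_u(k_0+1)$. Therefore
\[
\E\zeta\le k_0+\ln\sum_u\E e^{N_u(k_0+1)}\le k_0+\ln n+(e-1)(k_0+1),
\]
which completes the proof. \qed

\end{document}
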